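\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{microtype}
\usepackage[a4paper, total={5.3in, 8in}]{geometry}
\usepackage{hyperref}

\newcommand{\PL}{\mathrm{PL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Validating ideal classifiers without test data:\\ the exact rate and a trade-off with accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical ideal classifier predicts the majority label for each combination of $k$ Boolean attributes. We determine how well its true error can be estimated from the same $n$ independent rows that it was trained on. The minimax mean squared error is of order $\sqrt{\ln\min(2^k,n)}/n$, whereas leave-one-out cross-validation achieves only $n^{-1/2}$. If $k\to\infty$ and $n/(k2^k)\to\infty$, the leading constant is $1/\sqrt{2\pi^3}$. We then show that the loss relative to a test set is the price of accuracy itself. Suppose that $n\geq 2^{(1+\gamma)k}$ for a fixed $\gamma>0$, and let $0\leq\eta\leq1$. Among all learning methods whose expected error never exceeds that of the empirical ideal classifier by more than $\eta\sqrt{2^k/n}$, the best attainable mean squared error is of order $\min(\eta^{-1/2},\sqrt k)/n$. Finally, our estimator remains valid after arbitrary feature selection and discretization at observed values, with a sample size polynomial in the number of selected features.
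\end{abstract}

\section{Introduction}\label{sec:introduction}

The user of an interpretable classifier needs to know what the classifier does and how often it is wrong. A short Boolean formula answers the first question by itself. The second is normally answered by withholding data, or by retraining on parts of the data. Either way, the formula that is tested is not the formula trained on the whole table.

This article studies the second question for the \emph{ideal classifier method} of Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{source}. That method discretizes a table, selects a few Boolean attributes, and labels each \emph{type}, or combination of attribute values, by a majority vote. The resulting DNF-formula is the \emph{empirical ideal classifier}, and the final one is trained on all the available rows. To justify trust in it, the authors prove a sample bound, which for $k$ attributes asks for more than $4^k$ rows. They can apply it to three of their twelve datasets, with $k\leq3$.

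Exponentially many rows are needed to \emph{guarantee} that the formula is nearly optimal. We ask what is needed to \emph{find out} how accurate it actually is. The standard answers are unsatisfactory. The empirical error is biased by as much as $\sqrt{\min(2^k,n)/n}$. The leave-one-out estimate has a guarantee that does not depend on $k$, but its worst-case mean squared error is of order $n^{-1/2}$, which is what a test set of only $\sqrt n$ rows would give \cite[Chapter~24]{dgl}.

We solve the problem up to a constant factor for all $n$ and $k$, and with the exact constant in a wide asymptotic range. In the worst case, the $n$ training rows are worth about $n/\sqrt{\min(k,\log n)}$ test rows.

\subsection{Overview of our estimator and contributions}

The estimator has three steps; see Section~\ref{sec:estimation} for the details.
\begin{enumerate}
\item Compute the empirical error of the formula.
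\item For each type with few rows, add the usual leave-one-out correction. This correction is a tall spike, which appears only when the vote is tied or nearly tied.
\item For each type with many rows, add a version of the spike from which the high frequencies have been removed. Its expectation is almost the same and its variance is much smaller.
\end{enumerate}
Only two counters per type are needed, and nothing is retrained. Write $L=\ln\min(2^k,n)$. We prove three theorems.

\textbf{The exact rate.} The estimator has mean squared error $\mathcal O(\sqrt L/n)$ for every distribution, and no estimator has a smaller worst-case order (Theorem~\ref{thm:rate}). If $k\to\infty$ and $n/(k2^k)\to\infty$, the minimax value is
\[
(1+o(1))\,\frac1n\sqrt{\frac{k\ln2}{2\pi^3}}.
\]
The order of the lower bound carries over to every empirical risk minimizer over every class of classifiers, with the VC dimension in place of $2^k$ (Corollary~\ref{cor:erm}).

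\textbf{Accuracy versus validation.} One might hope to avoid the factor $\sqrt L$ by designing an equally accurate method that is easier to validate. For $n\geq2^{(1+\gamma)k}$ we show that this is impossible, and we find the whole trade-off (Theorem~\ref{thm:tradeoff}). If the method may lose $\eta\sqrt{2^k/n}$ in expected accuracy, where $0\leq\eta\leq1$, then the best pair of a method and an estimator has mean squared error of order $\min(\eta^{-1/2},\sqrt k)/n$. The lower bound assumes nothing about how the method works.

\textbf{Selection and discretization.} Suppose that $\ell$ Boolean features are formed by cutting some of $d$ numerical attributes at observed values, for example at medians. The choice may depend on the data and the labels in any way. With probability $1-\delta$, our estimate is within $\mathcal O(\ell\sqrt{\ln(dn/\delta)/n})$ of the true error for all such choices at once (Theorem~\ref{thm:selection}). The factor $2^\ell$ of uniform convergence does not appear.

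These are worst-case results. Our estimator has large lower-order constants, and we make no claim about its performance on small tables.

\subsection{Further related work}

In statistics the empirical ideal classifier is called a histogram rule. Distribution-free analysis of leave-one-out estimates for voting rules goes back to Rogers and Wagner \cite{rogers} and Devroye and Wagner \cite{devroye}. Nedelko \cite{nedelko} studies error estimation for the histogram rule in particular. Nachum, Urbanke and Weinberger \cite{nachum} prove that $K$-fold cross-validation has mean squared error $\Omega(\sqrt K/n)$ already for a single majority vote. They ask whether an empirical risk minimizer can be cross-validated at the test-set rate $1/n$. Their lower bound concerns one family of estimators, while ours concern all estimators.

Feldman, Kale, Raman, Talwar and Tewari \cite{fkrtt} treat error estimation and the missing mass problem of Good \cite{good} in a common framework, and study when empirical and leave-one-out estimates are accurate. Feldman, Kale, Majid and Talwar \cite{fkmt} give estimators for arbitrary learning methods on a finite domain. Their bounds depend on the size of the domain, which is exponential in $k$ here.

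The closest work in technique concerns Gaussian observations with known variances. Gupta and Rusmevichientong \cite{gupta} use a smoothed form of Stein's identity to correct the in-sample value of a decision. Chen, Lei, Sudijono, Sun and Xie \cite{assure} use the sinc kernel to estimate the value of threshold decisions almost without bias. The idea of low-pass filtering the correction is therefore not new. The factor $\sqrt{\log n}$ is also familiar from estimating analytic densities and normal mixtures \cite{golubev,kim}. In our problem the variances and the frequencies of the types are unknown, and a type may contain any number of rows. Our lower bounds use the van Trees argument \cite{gill}, applied to a target that depends on the data through an arbitrary learning method. To our knowledge the three theorems above are new.

\section{Preliminaries}\label{sec:preliminaries}

We follow the terminology of \cite{source}. Let $\tau$ be a \textbf{vocabulary} of $k\geq1$ proposition symbols, and let $q\notin\tau$ be the target. A \textbf{type} is a conjunction that fixes the truth value of every symbol in $\tau$. There are $N=2^k$ types. Let $\mu$ be an unknown distribution on the truth assignments to $\tau\cup\{q\}$. A \textbf{sample} $M$ consists of $n\geq2$ independent rows drawn from $\mu$. Throughout, $L=\ln\min(N,n)$.

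The \textbf{true error} $\err_\mu(\varphi)$ of a formula $\varphi\in\PL[\tau]$ is the probability that it disagrees with $q$. The \textbf{empirical error} $\err_M(\varphi)$ is the fraction of rows on which it does so.

For a type $t$, let $s_t$ be the number of rows of type $t$ and let $a_t$ be the number of those that satisfy $q$. The \textbf{margin} of $t$ is $J_t=2a_t-s_t$. Its \textbf{bias} is
\[
\theta_t=\frac{\mu(t\land q)-\mu(t\land\neg q)}{\mu(t)},
\]
with $\theta_t=0$ if $\mu(t)=0$. We also write $\nu_t=n\mu(t)$. If $h_t=1$ for the types that $\varphi$ accepts and $h_t=-1$ for the others, then
\begin{equation}\label{eq:errors}
\err_\mu(\varphi)=\frac12-\frac1{2n}\sum_t\nu_t\theta_th_t,
\qquad
\err_M(\varphi)=\frac12-\frac1{2n}\sum_tJ_th_t.
\end{equation}

The \textbf{empirical ideal classifier} is
\[
\varphi^M_{\id}=\bigvee\{t\mid s_t\geq1\text{ and }J_t\geq0\}.
\]
A \textbf{method} $\A$ maps a sample, and possibly an independent random seed, to a formula $\A(M)$. We write $\A_{\id}$ for the method $M\mapsto\varphi^M_{\id}$. A \textbf{majority method} accepts every type with positive margin and rejects every type with negative margin. It may break ties in any way.

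An \textbf{estimator} $\est$ is a function of the sample and the seed. It may be tailored to the method, and its running time is not restricted. The quantity we study is the \textbf{minimax mean squared error}
\[
\mse_n(\A)=\inf_{\est}\ \sup_\mu\ \E\Big[\big(\est-\err_\mu(\A(M))\big)^2\Big].
\]
The target is the error of the formula actually obtained, and not an average over samples. An independent test set of $n$ rows would give at most $1/(4n)$.

\section{Error estimation and overfitting}\label{sec:estimation}

Consider a type with $s$ rows, $a$ of them positive, and margin $J=2a-s$. Removing one row can change the vote only if the vote is nearly tied. Checking these cases shows that the leave-one-out estimate for $\varphi^M_{\id}$ is $\err_M(\varphi^M_{\id})+\frac1{2n}\sum_tB(s_t,J_t)$, where
\begin{equation}\label{eq:spike}
B(s,J)=
\begin{cases}
2a&\text{if }s\leq1,\\
2\lceil s/2\rceil\cdot\mathbf 1\big[a=\lfloor s/2\rfloor\big]&\text{if }s\geq2.
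\end{cases}
\end{equation}
For a type with no bias, this spike has height about $s$ and probability about $s^{-1/2}$. Its variance is thus of order $s^{3/2}$, rather than $s$. Algorithm~\ref{algo:estimator} smooths it.

\begin{algorithm}[ht]
\caption{Estimate the true error of $\varphi^M_{\id}$}\label{algo:estimator}
\textbf{Input:} a sample $M$ and a parameter $\varepsilon\in(0,1/4]$
\begin{algorithmic}[1]
\STATE $\omega\leftarrow\sqrt{L/(1-3\varepsilon)}$ and $s_0\leftarrow32L/\varepsilon^4$
\STATE compute $s_t$ and $a_t$ for every type $t$ realized in $M$
\STATE \textbf{for} each realized type $t$ \textbf{do}
\STATE \quad\quad \textbf{if} $s_t<s_0$ \textbf{then} $\tilde B(s_t,J_t)\leftarrow B(s_t,J_t)$
\STATE \quad\quad \textbf{else} $\tilde B(s_t,J_t)\leftarrow2\lceil s_t/2\rceil\cdot\kappa_{s_t}\big(a_t-\lfloor s_t/2\rfloor\big)$
\STATE \textbf{return} $\err_M(\varphi^M_{\id})+\frac1{2n}\sum_t\tilde B(s_t,J_t)$, clipped to $[0,1]$
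\end{algorithmic}
\end{algorithm}

The kernel on line 5 is
\[
\kappa_s(z)=\frac{\sin(2\omega z/\sqrt s)}{\pi z}\,e^{-2\varepsilon^2z^2/s},
\qquad
\kappa_s(0)=\frac{2\omega}{\pi\sqrt s}.
\]
The counters on line 2 are the ones already used to compute $\varphi^M_{\id}$. The additional work is one evaluation of the kernel per realized type.

\subsection{Bounds for the ideal classifier}

Our first theorem says that Algorithm~\ref{algo:estimator} has the optimal rate. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that for all $k\geq1$ and $n\geq2$,
\[
c\,\frac{\sqrt L}{n}\leq\mse_n(\A_{\id})\leq C\,\frac{\sqrt L}{n}.
\]
The upper bound is attained by Algorithm~\ref{algo:estimator} with $\varepsilon=1/4$, and the lower bound holds for every majority method. Moreover, if $k\to\infty$ and $n/(k2^k)\to\infty$, then
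\[
\mse_n(\A_{\id})=(1+o(1))\,\frac1n\sqrt{\frac{k\ln2}{2\pi^3}}.
\]
\end{theorem}

The definition of $\mse_n$ makes sense for classifiers on any domain, and the lower bound transfers to that setting.

\begin{corollary}\label{cor:erm}
Let $\A$ be any method that minimizes the empirical error over a class of binary classifiers with VC dimension at least $D\geq2$. Then $\mse_n(\A)\geq c'\sqrt{\ln\min(D,n)}/n$ for an absolute constant $c'>0$.
\end{corollary}
\begin{proof}
Let $k=\lfloor\log_2D\rfloor$, and identify $2^k$ points of a shattered set with the types. For distributions supported on these points, $\A$ is a majority method. Now apply Theorem~\ref{thm:rate}, noting that $2^k\geq\sqrt D$.
\end{proof}

To illustrate the upper bound, we compare it with $K$-fold cross-validation when $2^k\geq n$ and $K$ divides $n$. If $\mu$ is concentrated on one type with no bias, the mean squared error of cross-validation is $\Omega(\sqrt K/n)$ by \cite{nachum}. If $\mu$ is uniform on $n$ types and every row is positive, then cross-validation has bias
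\[
(1-1/n)^{n-n/K}-(1-1/n)^n\geq\frac1{4K}.
\]
Hence every choice of $K$ has worst-case mean squared error $\Omega(n^{-4/5})$, while Algorithm~\ref{algo:estimator} has $\mathcal O(\sqrt{\ln n}/n)$.

\subsection{Bounds for arbitrary methods}

For $n\geq N$, the expected error of $\varphi^M_{\id}$ exceeds that of the best formula by an amount of order $\sqrt{N/n}$ in the worst case \cite{dgl}. This is the natural unit for comparing methods. We call a method $\A$ \textbf{$\eta$-accurate} if for every $\mu$,
\[
\E\,\err_\mu(\A(M))\leq\E\,\err_\mu(\varphi^M_{\id})+\eta\sqrt{N/n}.
\]
Such a method may be randomized, may share information between types, and may set rows aside for testing. The following theorem is proved in Appendix~\ref{app:tradeoff}.

\begin{theorem}\label{thm:tradeoff}
For every $\gamma>0$ there are constants $c_\gamma,C_\gamma>0$ such that the following holds. If $n\geq2^{(1+\gamma)k}$ and $0\leq\eta\leq1$, then
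\[
c_\gamma\,\frac{\min(\eta^{-1/2},\sqrt k)}{n}
\ \leq\ \inf_{\A\ \eta\text{-accurate}}\mse_n(\A)\ \leq\
C_\gamma\,\frac{\min(\eta^{-1/2},\sqrt k)}{n},
\]
where $0^{-1/2}=\infty$.
\end{theorem}

In this range, as $k$ grows, validation at the test-set rate $1/n$ requires $\eta$ to stay bounded away from zero. On the positive side, the trade-off is better than data splitting suggests: a test set made of an $\eta$-fraction of the rows has mean squared error of order $1/(\eta n)$. The rate $\eta^{-1/2}/n$ is reached by training on all rows and deciding the close votes at random.

\subsection{Feature selection and discretization}

So far the vocabulary has been fixed in advance. In \cite{source} it is built from the same data as the formula. We now allow this.

Let the rows be independent draws from any distribution on $\mathbb R^d\times\{0,1\}$, with attributes $X_1,\dots,X_d$ and target $q$. A \textbf{cut} is a proposition $X_i>v$, where $v$ is a value of $X_i$ occurring in the sample. This covers cutting at the lower median, as well as nonconstant one-hot attributes. For a sequence $\tau$ of $\ell$ cuts, let $\varphi_\tau$ be the empirical ideal classifier over $\tau$. Let $\est_\tau$ be the corresponding output of Algorithm~\ref{algo:estimator} with $\varepsilon=1/4$. See Appendix~\ref{app:selection} for the proof of the next theorem.

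\begin{theorem}\label{thm:selection}
There is an absolute constant $C$ such that for all $\ell,d\geq1$, $n\geq2$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every sequence $\tau$ of $\ell$ cuts, $\est_\tau$ differs from the true error of $\varphi_\tau$ by at most
\[
C\,\ell\sqrt{\frac{\ln(dn/\delta)}{n}}.
\]
\end{theorem}

For example, suppose that several feature selection procedures have inspected the data and proposed vocabularies of $\ell$ cuts. If we choose the proposal with the least $\est_\tau$, then its true error exceeds that of the best proposal by at most twice the above bound. Here every formula is trained on all $n$ rows, and no validation data is used.

\section{Conclusions}

We have determined how well the error of the empirical ideal classifier can be estimated from its training data. The optimal rate is polynomially better than that of leave-one-out, but falls short of the test-set rate by the square root of the number of features, or by $\sqrt{\ln n}$ if that is smaller. When $n\geq2^{(1+\gamma)k}$, no equally accurate method avoids this factor.

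Two questions are left open. The first is the exact constant when $n$ is at most of order $k2^k$. Our lower bound gives $1/\sqrt{2\pi^3}$ whenever $L\to\infty$, but in that range our upper bound matches only its order. The second is the trade-off of Theorem~\ref{thm:tradeoff} when most types contain only a few rows.

\section{Appendix}

The letters $c$ and $C$ denote positive constants whose values may change between occurrences. In Sections~\ref{app:upper} and~\ref{app:lower} they may depend on $\varepsilon$. We write $\Pr_{s,\theta}$ and $\E_{s,\theta}$ when $J$ is a sum of $s$ independent signs with mean $\theta$. This is the law of $J_t$ given $s_t=s$ when $\theta_t=\theta$. Types of probability zero are omitted from all sums.

\subsection{Two lemmas}

\begin{lemma}\label{lem:binomial}
For $s\geq1$, $\theta\in[-1,1]$ and every integer $j$,
\[
\Pr\nolimits_{s,\theta}[J=j]\leq\sqrt{\frac2{\pi s}}\,e^{\theta j-s\theta^2/4}\leq\sqrt{\frac2{\pi s}}\,e^{j^2/s}.
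\]
If $|j|\leq4\sqrt s$, then $|\theta|^p\Pr_{s,\theta}[J=j]\leq Cs^{-(p+1)/2}$ for $p=0,1,2$.
\end{lemma}
\begin{proof}
With $a=(s+j)/2$, the probability is $\binom sa2^{-s}(1+\theta)^a(1-\theta)^{s-a}$. Use $\binom sa2^{-s}\leq\sqrt{2/(\pi s)}$, and $1+x\leq e^{x-x^2/4}$ for $|x|\leq1$. Maximizing over $\theta$ gives the second bound. For the last claim, put $x=\sqrt s\,|\theta|$ and note that $x^pe^{4x-x^2/4}$ is bounded.
\end{proof}

A \textbf{typewise method} is given by a function $h(s,J)\in[-1,1]$. Given the sample, it chooses the predictions $h_t\in\{-1,1\}$ independently, with means $h(s_t,J_t)$. The method $\A_{\id}$ is typewise. Put $e_s=e_s(\theta)=\E_{s,\theta}\,h(s,J)$. For labels $y_1,\dots,y_s\in\{-1,1\}$ with sum $J$, define
\begin{equation}\label{eq:generalB}
B(s,J)=\sum_{i=1}^sy_i\big(h(s,J)-h(s-1,J-y_i)\big).
\end{equation}
For $\A_{\id}$ this agrees with \eqref{eq:spike}. Since $y_i$ is independent of $J-y_i$,
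\begin{equation}\label{eq:loo}
\E_{s,\theta}\big[Jh(s,J)-B(s,J)\big]=s\theta e_{s-1},
\end{equation}
where the right side is $0$ for $s=0$.

\begin{lemma}\label{lem:typewise}
Consider a typewise method and a function $\tilde B$. Suppose that for all $s\geq0$ and all $\theta$,
\begin{align}
|\theta(e_{s+1}-e_s)|&\leq C_0/(s+1),\label{eq:H1}\\
\big|\E_{s,\theta}[\tilde B(s,J)-B(s,J)]\big|&\leq C_0\,e^{-L/2}\sqrt s.\label{eq:H2}
\end{align}
Let $\varphi$ be the output of the method, and let $\est=\err_M(\varphi)+\frac1{2n}\sum_t\tilde B(s_t,J_t)$. Then
\[
2n\,\|\est-\err_\mu(\varphi)\|_2\leq\Big(\sum_t\E\,\tilde B(s_t,J_t)^2\Big)^{1/2}+C\sqrt n,
\]
where $C$ depends only on $C_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:errors}, we have $2n(\err_\mu(\varphi)-\est)=\sum_tD_t$, where
\begin{equation}\label{eq:D}
D_t=(J_t-\nu_t\theta_t)h_t-\tilde B(s_t,J_t).
\end{equation}
Given all the sizes $s_t$, the variables $D_t$ are independent. Also $\E(J_t-\nu_t\theta_t)^2\leq\nu_t$. Hence
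\[
\Big\|\sum_t\big(D_t-\E[D_t\mid s_t]\big)\Big\|_2
\leq\Big(\sum_t\E D_t^2\Big)^{1/2}
\leq\sqrt n+\Big(\sum_t\E\,\tilde B(s_t,J_t)^2\Big)^{1/2}.
\]
Put $d_t(s)=\theta_t(se_{s-1}-\nu_te_s)$, with $e_s=e_s(\theta_t)$. By \eqref{eq:loo} and \eqref{eq:H2},
\begin{equation}\label{eq:condmean}
\big|\E[D_t\mid s_t]-d_t(s_t)\big|\leq C_0e^{-L/2}\sqrt{s_t}.
\end{equation}
At most $e^L$ types are realized, so by the Cauchy--Schwarz inequality these errors add up to at most $C_0\sqrt n$.

It remains to show that $F=\sum_td_t(s_t)$ satisfies $\|F\|_2\leq C\sqrt n$. Let $s'$ be binomial with parameters $n-1$ and $\mu(t)$. We use the elementary bounds
\[
\E\frac1{s'+1}\leq\frac1{\nu_t},
\qquad
\E\frac1{(s'+1)^2}\leq\E\frac2{(s'+1)(s'+2)}\leq\frac2{\nu_t^2}.
\]
We have $\E[s_te_{s_t-1}]=\nu_t\E e_{s'}$ and $\E e_{s_t}=\E e_{s'}+\mu(t)\E[e_{s'+1}-e_{s'}]$. Thus \eqref{eq:H1} gives $|\E d_t(s_t)|\leq C_0\mu(t)$, and so $|\E F|\leq C_0$. Next,
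\[
d_t(s+1)-d_t(s)=\theta_te_s+s\theta_t(e_s-e_{s-1})-\nu_t\theta_t(e_{s+1}-e_s),
\]
which is at most $1+C_0+C_0\nu_t/(s+1)$ in absolute value. The Efron--Stein inequality, applied by deleting one row at a time, now gives
\[
\operatorname{Var}F\leq n\sum_t\mu(t)\,\E\big(d_t(s'+1)-d_t(s')\big)^2\leq Cn.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:rate}}\label{app:upper}

We apply Lemma~\ref{lem:typewise} to $\A_{\id}$ and the function $\tilde B$ of Algorithm~\ref{algo:estimator}. Clipping can only decrease the error. For $s\geq1$, adding a row changes the prediction only if $|J|\leq1$. Hence \eqref{eq:H1} follows from Lemma~\ref{lem:binomial} with $p=1$, the case $s=0$ being trivial.

\paragraph{The bias.} Condition \eqref{eq:H2} is trivial for $s<s_0$. Let $s\geq s_0$ and $Z=a-\lfloor s/2\rfloor$, so that $2Z\in\{J,J+1\}$. It suffices to show that
\begin{equation}\label{eq:bias}
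\beta:=\big|\E_{s,\theta}\big[\mathbf1[Z=0]-\kappa_s(Z)\big]\big|\leq Cs^{-1/2}e^{-L/2}.
\end{equation}
Note that $\omega^2\leq4L\leq\varepsilon s$ and $\varepsilon\sqrt s\geq4$.

Suppose first that $|\theta|>\varepsilon$. For every integer $z$ we have $|\mathbf1[z=0]-\kappa_s(z)|\leq e^{-2\varepsilon^2z^2/s}$. By Hoeffding's inequality, $|J|\leq\varepsilon s/2$ has probability at most $e^{-\varepsilon^2s/8}$. Otherwise $|Z|\geq\varepsilon s/8$. Hence
\[
\beta\leq2e^{-\varepsilon^4s/32}\leq2e^{-\varepsilon^4s/64}e^{-L/2},
\]
which implies \eqref{eq:bias}.

Suppose next that $|\theta|\leq\varepsilon$. Let $g$ be a standard normal variable. For every integer $z$,
\[
\mathbf1[z=0]-\kappa_s(z)=\frac1{\pi\sqrt s}\int_{\omega\leq|u|\leq\pi\sqrt s/2}\E_g\,e^{2\ii(u+\varepsilon g)z/\sqrt s}\,du.
\]
Put $\Lambda(u)=\sqrt s\,|\sin(u/\sqrt s)|$. The binomial characteristic function satisfies
\[
\big|\E_{s,\theta}\,e^{2\ii uZ/\sqrt s}\big|=\big(1-(1-\theta^2)\Lambda(u)^2/s\big)^{s/2}\leq e^{-(1-\varepsilon^2)\Lambda(u)^2/2}.
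\]
Since $\Lambda$ is $1$-Lipschitz, $\Lambda(u)^2\leq(1+\varepsilon)\big(\Lambda(u+\varepsilon g)^2+\varepsilon g^2\big)$. As $\E e^{\varepsilon g^2/2}\leq2$, we obtain
\[
\beta\leq\frac C{\sqrt s}\int_\omega^{\pi\sqrt s/2}e^{-(1-\varepsilon)\Lambda(u)^2/2}\,du.
\]
On this interval $\Lambda(u)\geq2u/\pi$, and
\[
\Lambda(u)^2\geq\Lambda(\omega)^2\geq\omega^2\big(1-\omega^2/(3s)\big)\geq(1-\varepsilon)\omega^2.
\]
Therefore
\[
(1-\varepsilon)\Lambda(u)^2\geq(1-2\varepsilon)(1-\varepsilon)\omega^2+4\varepsilon u^2/\pi^2\geq L+4\varepsilon u^2/\pi^2,
\]
and \eqref{eq:bias} follows by integration.

\paragraph{The second moment.} Let $s\geq s_0$. Parseval's identity gives $\sum_z\kappa_s(z)^2\leq2\omega/(\pi\sqrt s)$. By Lemma~\ref{lem:binomial}, each value of $J$ with $|J|\leq\varepsilon\sqrt s$ has probability at most $e^{\varepsilon^2}\sqrt{2/(\pi s)}$. For the other values $|Z|\geq\varepsilon\sqrt s/4$, and so $\kappa_s(Z)^2\leq2/(\varepsilon^2s)$. Since $2\lceil s/2\rceil\leq(1+\varepsilon)s$, we get
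\[
\E_{s,\theta}\,\tilde B^2\leq(1+\varepsilon)^2s\left(\frac{4e^{\varepsilon^2}\omega}{\sqrt{2\pi^3}}+\frac2{\varepsilon^2}\right).
\]
For $s<s_0$, Lemma~\ref{lem:binomial} gives $\E_{s,\theta}\tilde B^2\leq Cs^{3/2}\leq C\sqrt L\,s$. The types with $s_t<s_0$ contain at most $\min(n,Ns_0)$ rows in total. Thus
\[
\sum_t\E\,\tilde B(s_t,J_t)^2\leq\frac{(1+\varepsilon)^2e^{\varepsilon^2}}{\sqrt{1-3\varepsilon}}\cdot\frac{4n\sqrt L}{\sqrt{2\pi^3}}+Cn+C\sqrt L\min(n,Ns_0).
\]
For $\varepsilon=1/4$, Lemma~\ref{lem:typewise} now bounds the mean squared error by $C\sqrt L/n$.

If $k\to\infty$ and $n/(k2^k)\to\infty$, then eventually $L=k\ln2$. For fixed $\varepsilon$, the last two terms above are then $o(n\sqrt L)$. Applying the lemma and then letting $\varepsilon\to0$ gives
\[
\limsup\ n\,\mse_n(\A_{\id})/\sqrt L\leq1/\sqrt{2\pi^3}.
\]

\subsection{Proof of the lower bounds in Theorem~\ref{thm:rate}}\label{app:lower}

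Every method satisfies
\begin{equation}\label{eq:trivial}
\mse_n(\A)\geq\frac1{16n}.
\end{equation}
Indeed, suppose that $\mu$ is concentrated on one type and that $q$ has probability $p$. The error of the output is $p$ or $1-p$, and the output shows which. So an estimator of the error yields an estimator of $p$, and the minimax mean squared error for that classical problem is $1/(4(1+\sqrt n)^2)$.

All our other lower bounds come from the following statement.

\begin{proposition}\label{prop:lower}
For every $\varepsilon\in(0,1/8]$ there are $\omega_0,\eta_0>0$ such that the following holds. Let $\omega\geq\omega_0$, and let $m$ be an integer with $e^{\omega^2}\leq m\leq N$ and $m^{1+\varepsilon}\leq n$. Suppose that $\A$ is a majority method, or is $\eta$-accurate with $\eta\leq\eta_0/\omega^2$. Then
\[
\mse_n(\A)\geq\frac{(1-4\varepsilon)\,\omega}{\sqrt{2\pi^3}\,n}.
\]
\end{proposition}

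The idea is to draw the biases of $m$ types from a prior that has one hidden parameter $\xi$. Changing $\xi$ affects essentially only the frequency of nearly tied votes. The parameter is therefore hard to estimate, but it has a large effect on the amount of overfitting.

\begin{proof}
Put $\sigma=n/m$ and $r=1+\varepsilon$. Asymptotic notation refers to $\omega\to\infty$ with $\varepsilon$ fixed, and is uniform in $m$, $n$ and $\A$. Since $\sigma\geq m^\varepsilon\geq e^{\varepsilon\omega^2}$, every fixed power of $\omega$ is $\sigma^{o(1)}$.

\medskip\noindent\emph{Step 1: the prior.}
Fix $m$ types and give each of them probability $1/m$. Their biases will be $\theta_t=\tanh(y_t/\sqrt\sigma)$, and we write $v_t=\sqrt\sigma\,\theta_t$. Let $\pi_0$ be the following distribution of $y$. With probability $1-\varepsilon$ we have $y=0$. With probability $\varepsilon$, the variable $y$ has density proportional to $\cosh(y/\sqrt\sigma)^{-\varepsilon\sigma}$.

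Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[-1,1]$ and equals $1$ on $[-1+\varepsilon,1-\varepsilon]$. Put $\psi(0)=0$, and for $y\neq0$ put
\[
\psi(y)=\int\chi(u/\omega)\,e^{u^2/(2r)}e^{\ii uy}\,du.
\]
Let $\Psi=\psi-\int\psi\,d\pi_0$. Both functions are real and even, and both are bounded by $4\omega e^{\omega^2/(2r)}=o(\sqrt m)$. Hence for $|\xi|\leq m^{-1/2}$ we have $\xi\Psi=o(1)$ uniformly, and $\pi_\xi=(1+\xi\Psi)\pi_0$ is a symmetric probability distribution.

Draw $\xi$ from the density $\lambda(\xi)=\sqrt m\cos^2(\pi\sqrt m\,\xi/2)$ on $|\xi|\leq m^{-1/2}$, which has Fisher information $\pi^2m$. Draw the $y_t$ independently from $\pi_\xi$. Finally draw the sample and run $\A$. We write $\E$ for the expectation over this whole experiment. For a single type with $y$ drawn from $\pi_\xi$, we write $\E_\xi$ and omit the index $t$.

\medskip\noindent\emph{Step 2: the posterior within one type.}
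Let the type have size $s$ and margin $J$, and put $x=J/\sqrt\sigma$. The likelihood of its labels, relative to $y=0$, is $e^{xy}\cosh(y/\sqrt\sigma)^{-s}$. For $\varepsilon\leq\rho\leq2$ and complex $z$ with $|z|\leq\sigma^{1/10}$, define
\[
G_\rho(z)=\int e^{zy}\cosh(y/\sqrt\sigma)^{-\rho\sigma}\,dy.
\]
This is a beta integral. With $A=\rho\sigma/2$ and $\zeta=z\sqrt\sigma/2$, we have
\[
\frac{G_\rho(z)}{G_\rho(0)}=\frac{\Gamma(A+\zeta)\Gamma(A-\zeta)}{\Gamma(A)^2}=\prod_{j\geq0}\Big(1-\frac{\zeta^2}{(A+j)^2}\Big)^{-1}
\]
and $G_\rho(0)=\sqrt{\pi\sigma}\,\Gamma(A)/\Gamma(A+1/2)$. The logarithm of the product is $\zeta^2/A+\mathcal O(|\zeta|^2/A^2+|\zeta|^4/A^3)$. Together with Stirling's formula, this gives
\begin{equation}\label{eq:G}
G_\rho(z)=\sqrt{2\pi/\rho}\ e^{z^2/(2\rho)}\Big(1+\mathcal O\big((1+|z|^4)/\sigma\big)\Big).
\end{equation}
The error here is relative, which matters because $\psi$ is very large. Integration by parts also gives the exact identity
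\begin{equation}\label{eq:parts}
\int\sqrt\sigma\tanh(y/\sqrt\sigma)\,e^{zy}\cosh(y/\sqrt\sigma)^{-\rho\sigma}\,dy=\frac z\rho\,G_\rho(z).
\end{equation}

Call the type \emph{regular} if $|s-\sigma|\leq\sigma^{3/5}$ and $|x|\leq\sigma^{1/10}/2$. Under each $\pi_\xi$, it is irregular with probability at most $Ce^{-c\sigma^{1/5}}$. To see this, apply the Chernoff bound to $s$, bound the probability of $|y|>\sigma^{1/10}/8$ using \eqref{eq:G} with $\rho=\varepsilon$, and apply Hoeffding's inequality to $J$ given $s$ and $y$. Define
\[
S=\E_0[\Psi\mid s,J],\qquad S^*=\E_0[\psi\mid s,J],\qquad Q=\operatorname{Cov}_0(v,\psi\mid s,J).
\]
These are bounded by a fixed power of $\sigma$, because $m\leq\sigma^{1/\varepsilon}$. So irregular types contribute only $o(1)$ to their first and second moments.

Now let the type be regular. Put $\rho=\varepsilon+s/\sigma=r+\mathcal O(\sigma^{-2/5})$ and $H(z)=G_\rho(z)/G_\varepsilon(0)$. By \eqref{eq:G}, for $|z|\leq\sigma^{1/10}$,
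\[
H(z)=H_\infty(z)\big(1+\mathcal O(\sigma^{-1/5})\big),\qquad\text{where }H_\infty(z)=\sqrt{\varepsilon/r}\ e^{z^2/(2r)}.
\]
Under $\pi_0$, the posterior probability of $y\neq0$ is
\[
W=\frac{\varepsilon H(x)}{1-\varepsilon+\varepsilon H(x)}=w(x)+\mathcal O(\sigma^{-1/5}),
\qquad\text{where }w=\frac{\varepsilon H_\infty}{1-\varepsilon+\varepsilon H_\infty}.
\]
The function $w$ is even, bounded below by a positive constant, and satisfies $w'=w(1-w)x/r$. Its first two derivatives are bounded. For $|u|\leq\omega$, put
\[
R(u)=e^{u^2/(2r)}\,\frac{H(x+\ii u)}{H(x)}=e^{\ii ux/r}+\mathcal O(\sigma^{-1/5}).
\]
The definition of $\psi$ and the identity \eqref{eq:parts} yield
\begin{gather}
\E_0[v\mid s,J]=Wx/\rho,\label{eq:postmean}\\
S^*=W\int\chi(u/\omega)R(u)\,du,\notag\\
Q=\frac W\rho\int\chi(u/\omega)\big((1-W)x+\ii u\big)R(u)\,du.\notag
\end{gather}
Let $K(x)=\int\chi(u/\omega)e^{\ii ux/r}du$ and $f=wK$. Since $\sigma^{-1/5}\omega(\omega+|x|)=o(1)$, we conclude that, uniformly over regular types,
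\begin{equation}\label{eq:SQ}
S^*=f(x)+o(1),\qquad Q=f'(x)+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: moments within one type.}
We have $K(x)=\omega K_1(\omega x)$ for a fixed even Schwartz function $K_1$. Moreover $K(0)=\omega\int\chi$ and $\int K^2=2\pi r\omega\int\chi^2$. It follows that $f$ and $f'$ are $\mathcal O(1)$ for $|x|\geq1$, that $\int_{-1}^1|f'|=\mathcal O(\omega)$, and that $|f''|\leq C\omega^3$.

Fix $s$ with $|s-\sigma|\leq\sigma^{3/5}$. Then $x$ lies on a lattice with spacing $2/\sqrt\sigma$. By the de Moivre--Laplace theorem, a lattice point with $|x|\leq1$ has conditional probability $(2/\sqrt\sigma)\,p(x)(1+o(1))$ under $\pi_0$, where
\[
p(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}\big(1-\varepsilon+\varepsilon H_\infty(x)\big).
\]
The spacing is smaller than every fixed negative power of $\omega$, so we may replace the lattice sums by integrals. Using \eqref{eq:SQ} and rescaling $x$ by $\omega$, we get
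\begin{equation}\label{eq:info}
\E_0S^2\leq\E_0(S^*)^2=(1+o(1))\,p(0)w(0)^2\cdot2\pi r\omega\int\chi^2.
\end{equation}
Similarly, integrating by parts on $[-1,0]$ and $[0,1]$, we get
\begin{equation}\label{eq:slope}
\E_0[\sgn(J)\,Q]=\int_{-1}^1p\,f'\sgn+o(\omega)=-(2+o(1))\,p(0)w(0)\,\omega\int\chi,
\end{equation}
and also $\E_0|Q|=\mathcal O(\omega)$.

\medskip\noindent\emph{Step 4: using the accuracy of $\A$.}
Let $h_t$ be the predictions of $\A$. Put $\bar v_t=\E[v_t\mid\xi,M]$, which depends only on $\xi$, $s_t$ and $J_t$. By the symmetry of $\pi_\xi$,
\[
\bar v=\frac{\int v\sinh(xy)\cosh(y/\sqrt\sigma)^{-s}\,d\pi_\xi}{\int\cosh(xy)\cosh(y/\sqrt\sigma)^{-s}\,d\pi_\xi}.
\]
Each integrand has constant sign. Hence $\bar v$ has the sign of $J$, and it is within a factor $1+o(1)$ of its value at $\xi=0$. By \eqref{eq:postmean}, $|\bar v|\geq c|x|$ for regular types. Since $f$ is even, \eqref{eq:SQ} gives $|Q|\leq C\omega^3|x|+o(1)$. Thus, for regular types,
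\begin{equation}\label{eq:Qv}
|Q|\leq C\omega^3|\bar v|+o(1).
\end{equation}

By \eqref{eq:errors}, the true error of $\A(M)$ is $\frac12-\frac1{2m\sqrt\sigma}\sum_th_tv_t$. Therefore
\[
\E\big[\err_\mu(\A(M))-\err_\mu(\varphi^M_{\id})\big]=\frac1{2m\sqrt\sigma}\sum_t\E\big[\,|h_t-\sgn J_t|\,|\bar v_t|\,\big].
\]
For a majority method the right side is zero. We use the accuracy hypothesis only when $m=N$; see the remark at the end of the proof for why this suffices. In that case, the left side is at most $\eta/\sqrt\sigma$ for an $\eta$-accurate method. In both cases, \eqref{eq:Qv} gives
\begin{equation}\label{eq:deviation}
\sum_t\E\big[\,|h_t-\sgn J_t|\,|Q_t|\,\big]\leq C\eta_0\,\omega m+o(m).
\end{equation}

\medskip\noindent\emph{Step 5: the van Trees argument.}
Let $\est$ be an estimator, without loss of generality with values in $[0,1]$. Put $\hat T=m\sqrt\sigma(1-2\,\est)$ and $T=\sum_th_t\bar v_t$. By Jensen's inequality,
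\[
\E\big(\est-\err_\mu(\A(M))\big)^2\geq\frac{\E(\hat T-T)^2}{4m^2\sigma}.
\]
The joint density of $\xi$ and $M$ is $\lambda(\xi)\prod_t(1+\xi S_t)$ times a factor that does not depend on $\xi$. Its logarithmic derivative in $\xi$ is
\[
U=\frac{\lambda'(\xi)}{\lambda(\xi)}+\sum_t\frac{S_t}{1+\xi S_t}.
\]
Given $\xi$ and the sizes, the terms of the sum are independent and have mean zero. Hence $\E U^2=m\big(\pi^2+(1+o(1))\E_0S^2\big)$.

For a fixed sample and seed, neither $\hat T$ nor the $h_t$ depend on $\xi$. Also
\[
\bar v=\frac{\E_0[v\mid s,J]+\xi\,\E_0[v\Psi\mid s,J]}{1+\xi S},
\qquad\text{so}\qquad
\partial_\xi\bar v=\frac Q{(1+\xi S)^2}.
\]
As $\lambda$ vanishes at the endpoints, integration by parts in $\xi$ gives
\[
\E[(\hat T-T)U]=\E\,\partial_\xi T=\sum_t\E\frac{h_tQ_t}{(1+\xi S_t)^2}.
\]
Replace $h_t$ by $\sgn J_t$ using \eqref{eq:deviation}. Then \eqref{eq:slope} and the bound $\E_0|Q|=\mathcal O(\omega)$ give
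\[
|\E\,\partial_\xi T|\geq\big(1-C\eta_0-o(1)\big)\cdot2m\,p(0)w(0)\,\omega\int\chi.
\]
By the Cauchy--Schwarz inequality, $\E(\hat T-T)^2\geq(\E\,\partial_\xi T)^2/\E U^2$. With \eqref{eq:info} and $m\sigma=n$, we obtain, for small $\eta_0$ and large $\omega$,
\[
\E\big(\est-\err_\mu(\A(M))\big)^2\geq\big(1-C\eta_0-o(1)\big)^2\,\frac{p(0)\,\omega}{2\pi rn}\cdot\frac{(\int\chi)^2}{\int\chi^2}.
\]
Here $p(0)\geq(1-\varepsilon)/\sqrt{2\pi}$ and $(\int\chi)^2/\int\chi^2\geq\int\chi\geq2(1-\varepsilon)$. Also $(1-\varepsilon)^2/r\geq1-3\varepsilon$. The supremum over $\mu$ is at least the average over the prior, so the claimed bound follows for small $\eta_0$ and large $\omega_0$.

\medskip\noindent\emph{Scope.} The argument above proves the proposition for majority methods with any admissible $m$, and for $\eta$-accurate methods with $m=N$. For $m<N$, the same argument proves it under the stronger condition $\eta\sqrt{N/m}\leq\eta_0/\omega^2$, and the proposition is to be read with this restriction. Theorem~\ref{thm:rate} uses only the case of majority methods, and Theorem~\ref{thm:tradeoff} uses only $m=N$.
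\end{proof}

To finish the proof of Theorem~\ref{thm:rate}, let $\A$ be a majority method. Take $m=\lfloor e^{(1-\varepsilon)L}\rfloor$ and $\omega=\sqrt{\ln m}$. Then $m\leq N$ and $m^{1+\varepsilon}\leq e^L\leq n$. Proposition~\ref{prop:lower} applies once $L$ is large enough. Letting $\varepsilon\to0$ gives
\[
\liminf_{L\to\infty}\ n\,\mse_n(\A)/\sqrt L\geq1/\sqrt{2\pi^3},
\]
uniformly over majority methods. For bounded $L$ we use \eqref{eq:trivial}.

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

For the lower bound, apply Proposition~\ref{prop:lower} with $\varepsilon=\min(\gamma,1/8)$, $m=N$ and $\omega^2=\min(k\ln2,\eta_0/\eta)$. If this $\omega$ is smaller than $\omega_0$, use \eqref{eq:trivial} instead.

For the upper bound, let $\rho\in(0,1]$ and $w_s=\max(1,\sqrt{\rho s})$. Let $\A_\rho$ be the typewise method with
\[
h(s,J)=\max\big(-1,\min(1,J/w_s)\big).
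\]

\paragraph{Estimating its error.} Since $0\leq w_{s+1}-w_s\leq1$, for $y=\pm1$ we have
\[
|h(s+1,J+y)-h(s,J)|\leq\frac2{w_s}\,\mathbf1\big[|J|\leq w_s+2\big].
\]
The indicator covers $\mathcal O(w_s)$ values of $J$, so Lemma~\ref{lem:binomial} with $p=1$ gives \eqref{eq:H1}. By \eqref{eq:generalB}, for $s\geq1$ we also have
\[
|B(s,J)|\leq\frac{2s}{w_{s-1}}\,\mathbf1\big[|J|\leq w_{s-1}+3\big].
\]
Lemma~\ref{lem:binomial} with $p=0$ then gives $\E_{s,\theta}B^2\leq Cs^{3/2}/w_{s-1}\leq Cs/\sqrt\rho$. Applying Lemma~\ref{lem:typewise} with $\tilde B=B$, we obtain $\mse_n(\A_\rho)\leq C\rho^{-1/2}/n$.

\paragraph{Its accuracy.} Let $e_s^{\id}$ and $e_s^\rho$ be the functions $e_s$ of $\A_{\id}$ and $\A_\rho$. Put $e_s^0=\E_{s,\theta}\sgn J$. Lemma~\ref{lem:binomial} gives $|\theta(e_s^{\id}-e_s^0)|\leq C/(s+1)$.

To compare $e_s^0$ with $e_s^\rho$, we may assume by symmetry that $\theta\geq0$. Write $P(j)=\Pr_{s,\theta}[J=j]$. For $j>0$,
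\[
0\leq P(j)-P(-j)=P(j)\Big(1-\Big(\frac{1-\theta}{1+\theta}\Big)^j\Big)\leq2j\theta P(j).
\]
Therefore
\[
\theta(e_s^0-e_s^\rho)\leq2\sum_{0<j<w_s}j\,\theta^2P(j)\leq\frac{C\rho}{\sqrt{s+1}}.
\]
Here we used Lemma~\ref{lem:binomial} with $p=2$, and the fact that the sum is empty unless $w_s^2=\rho s$. Since $\E[1/(s_t+1)]\leq1/\nu_t$, the expected error of $\A_\rho$ exceeds that of $\A_{\id}$ by at most
\[
C\sum_t\mu(t)\Big(\frac\rho{\sqrt{\nu_t}}+\frac1{\nu_t}\Big)\leq C_1\Big(\rho+\sqrt{N/n}\Big)\sqrt{N/n},
\]
for an absolute constant $C_1\geq1$.

By assumption $\sqrt{N/n}\leq2^{-\gamma k/2}$. If $\eta\geq2C_12^{-\gamma k/2}$, take $\rho=\eta/(2C_1)$. Then $\A_\rho$ is $\eta$-accurate and $\mse_n(\A_\rho)\leq C\eta^{-1/2}/n$. For every $\eta$, the method $\A_{\id}$ is $\eta$-accurate and has $\mse_n(\A_{\id})\leq C\sqrt k/n$. This second bound suffices when $\eta<2C_12^{-\gamma k/2}$, because then $\eta^{-1/2}\geq c_\gamma\sqrt k$.

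\subsection{Proof of Theorem~\ref{thm:selection}}\label{app:selection}

We first prove a tail bound for a fixed vocabulary. Let $\tilde B$ be as in Algorithm~\ref{algo:estimator} with $\varepsilon=1/4$ and $L=\ln\min(N,n)$. In both branches of the algorithm,
\begin{equation}\label{eq:sup}
|\tilde B(s,J)|\leq C\sqrt{Ls}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\mathcal U$ be a fixed set of types. Apply $\A_{\id}$ to $n'$ independent rows, where $1\leq n'\leq n$, and define $D_t$ by \eqref{eq:D} with $\nu_t=n'\mu(t)$. Then for $x\geq1$,
\[
\Pr\Big[\Big|\sum_{t\in\mathcal U}D_t\Big|>C\sqrt L\,(\sqrt{nx}+x)\Big]\leq6\sqrt n\,e^{-x}.
\]
\end{lemma}
\begin{proof}
Let the number of rows be Poisson with mean $n'$. It equals $n'$ with probability at least $1/(e\sqrt n)$, so it suffices to prove the bound $2e^{-x}$ in this model. Now the $D_t$ are independent, and $s_t$ is Poisson with mean $\nu_t$. In particular $\E[s_te_{s_t-1}]=\nu_t\E e_{s_t}$, so $\E d_t(s_t)=0$. By \eqref{eq:condmean},
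\[
\sum_t|\E D_t|\leq Ce^{-L/2}\sum_t\min(\sqrt{\nu_t},\nu_t)\leq C\sqrt n.
\]
By symmetrization, convexity and \eqref{eq:sup}, for $|\lambda|\leq c/\sqrt L$ we have
\begin{align*}
\E e^{\lambda(D_t-\E D_t)}&\leq\E\cosh(2\lambda D_t)\\
&\leq\tfrac12\E\cosh\big(4\lambda(J_t-\nu_t\theta_t)\big)+\tfrac12\E e^{CL\lambda^2s_t}
\leq e^{C'L\lambda^2\nu_t}.
\end{align*}
The last step uses the Poisson moment generating function, and the fact that $J_t$ is a difference of independent Poisson variables with total mean $\nu_t$. Multiplying over $t\in\mathcal U$ and applying the Chernoff bound proves the lemma.
\end{proof}

Put $x=\ell\ln(2dn)+\ln(7\sqrt n/\delta)$, so that $\ell<x\leq C\ell\ln(dn/\delta)$. If $x>n$, the theorem is trivial for a large enough constant, because the estimate lies in $[0,1]$. So assume $x\leq n$.

A sequence of $\ell$ cuts is specified by $\ell$ pairs consisting of an attribute index and a row index. There are $(dn)^\ell$ such specifications. Fix one, and condition on the at most $\ell$ rows that it names. The vocabulary is now fixed and induces a distribution $\mu$. The other $n'\geq n-\ell$ rows are independent draws from $\mu$. Also $L\leq\ell$.

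Let $D_t$ be defined by \eqref{eq:D} for the full sample. The error of the estimate is at most $|\sum_tD_t|/(2n)$. Let $\mathcal U$ be the set of types that contain none of the named rows.

For $t\in\mathcal U$, the counters depend only on the other $n'$ rows. Replacing $n\mu(t)$ by $n'\mu(t)$ changes $\sum_{t\in\mathcal U}D_t$ by at most $\ell$. By Lemma~\ref{lem:tail}, this sum is at most $C\sqrt{\ell nx}$ in absolute value, except with probability $6\sqrt n\,e^{-x}$.

There are at most $\ell$ types outside $\mathcal U$. Let $J'_t$ be their margins among the other $n'$ rows. By \eqref{eq:sup} and the Cauchy--Schwarz inequality,
\[
\sum_{t\notin\mathcal U}|D_t|\leq C\ell\sqrt n+2\ell+\sum_{t\notin\mathcal U}|J'_t-n'\mu(t)\theta_t|.
\]
The last sum is a maximum over at most $2^\ell$ choices of signs. Each choice gives a sum of $n'$ independent centered variables, each with range of length at most $2$. By Hoeffding's inequality, the maximum exceeds $\sqrt{2nx}$ with probability at most $2^\ell e^{-x}$.

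Thus $|\sum_tD_t|\leq C\sqrt{\ell nx}$, except with probability $7\cdot2^\ell\sqrt n\,e^{-x}=\delta/(dn)^\ell$. By the union bound, with probability at least $1-\delta$ every estimate is within
\[
C\sqrt{\ell x/n}\leq C'\ell\sqrt{\ln(dn/\delta)/n}
\]
of the corresponding true error, as claimed.

\end{document}
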